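\documentclass[11pt]{article}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetArgSty{textnormal}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Swap}{\mathsf{Swap}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Near-Optimal Swap Regret Lower Bounds\\ for Deterministic Learning Dynamics in Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
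Two players with $n$ actions each play an unknown general-sum game for $T$ rounds and observe their expected payoff vectors.
Their external regrets can be kept at $O(\log n)$, and Tsuchiya recently proved that no deterministic learning dynamic does better when $T\ge\log n$.
We show that, for swap regret, this lower bound can be improved exponentially.
For every deterministic learning dynamic, there is a fixed game in which some player has swap regret $\Omega(\min\{T,n\}/\polylog n)$.
This holds even if the players share all their observations, in which case it is optimal up to the polylogarithmic factor.
When $T\le n^\alpha$ for a constant $\alpha<1$, we obtain the sharper bound $\Omega(T/\log T)$, which is within a factor $O(\log\log n)$ of what a player can guarantee against an adversary.
The proof constructs a game on a shallow tree whose nodes are revealed in depth-first order, and embeds it in a game of nearly the same size by rank-one updates that preserve earlier feedback.
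It also shows that deterministic algorithms need $2^{\Omega(1/\varepsilon)}$ matrix-vector products to find an $\varepsilon$-approximate correlated equilibrium of a two-player game with $2^{O(1/\varepsilon)}$ actions, for all sufficiently small $\varepsilon$.
\end{abstract}

\section{Introduction}\label{sec:introduction}
This paper concerns learning in two-player general-sum games, or bimatrix games.
In each of $T$ rounds, both players choose a distribution over their $n$ actions and are told what each action would have earned against the distribution of the opponent.
External regret compares the payoff of a player with that of its best fixed action.
Swap regret allows the comparator to replace each action by another one, and it controls how far the average play is from a correlated equilibrium~\citep{foster97,blum07}.

For external regret, the dependence on $n$ is now understood.
There are uncoupled dynamics with regret $O(\log n)$ in every bimatrix game~\citep{soleymani26,ha26}.
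\citet{tsuchiya26} proves that every deterministic learning dynamic has regret $\Omega(\min\{T,\log n\})$ in some zero-sum game, even when the players see each other's strategies and feedback.

For swap regret, the guarantees are much weaker.
Against an adversary, a player can achieve $O(\sqrt{nT\log n})$~\citep{blum07}, and can achieve swap regret $\varepsilon T$ once $T\ge(\log n/\varepsilon)^{O(1/\varepsilon)}$~\citep{dagan24,peng24}.
When both players follow prescribed algorithms, the first bound improves to $O(n^{5/2}\log T)$~\citep{anagnostides22}, and the dependence on $T$ can be removed altogether~\citep{mai26}.
These improvements concern the horizon rather than the number of actions.
Adversarial lower bounds do not explain the polynomial dependence on $n$, because the opponent here is cooperative and the game is fixed.
To our knowledge, the best lower bound that applies to all deterministic dynamics is the logarithmic one inherited from external regret.
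We therefore ask:
\begin{center}
\emph{Can two cooperating players keep their swap regrets polylogarithmic in $n$?}
\end{center}

\paragraph{Contributions of this paper.}
The answer is no for the deterministic learning dynamics of~\citet{tsuchiya26}, in which the players may share all observations.
For each such dynamic, we construct a general-sum game in which some player has swap regret $\Omega(\min\{T,n\}/\polylog n)$ (Corollary~\ref{cor:linear}).
Players who share their observations can read the whole game in $n$ rounds, so the minimax swap regret of this class is $\min\{T,n\}$ up to a factor polylogarithmic in $n$.
For $T\le n^\alpha$ with a constant $\alpha<1$, the lower bound becomes $\Omega(T/\log T)$ (Corollary~\ref{cor:short}).
In this range, cooperation improves on the adversarial guarantee by at most a factor $O(\log\log n)$.
General-sum payoffs are necessary for these results, since swap regret $O(\log^2n)$ is attainable in zero-sum games (Proposition~\ref{prop:upper} in Appendix~\ref{app:upper}).

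The proof has two parts.
The first is a game whose actions are the nodes of a tree, numbered in depth-first order (Lemma~\ref{lem:tree} in Section~\ref{sec:tree}).
Against node $j$, every node after $j+1$ has the same payoff as its parent, so the nodes can be revealed one at a time.
Nevertheless, one randomized swap rule gives the two players a positive total gain at every pair of nodes, unless both nodes are the last one.
For constant degree, this gain is inversely proportional to the \emph{depth} of the tree, whereas the time needed to reach the last node is its \emph{size}.

The second part hides the tree from the players (Section~\ref{sec:proof}).
As in~\citet{tsuchiya26}, we build the matrices while running the algorithms, and we add only rank-one terms that vanish on all previous strategies.
For a nearly linear lower bound, however, most nodes can be represented by only polylogarithmically many actions, which is far fewer than the number of orthogonality constraints.
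We therefore assign actions to nodes at random and spread the necessary corrections over all actions.
A maximal inequality shows that the accumulated correction is small in every entry.

The construction also gives a query lower bound.
For small $\varepsilon$, large $n$, and any constant $\alpha<1$, deterministic algorithms need $\Omega(\min\{2^{\Omega(1/\varepsilon)},n^\alpha\})$ matrix-vector products to find an $\varepsilon$-approximate correlated equilibrium (Corollary~\ref{cor:query}).

\paragraph{Related work.}
The closest work is~\citet{tsuchiya26}, from which we take the model and the use of nested sets of actions with rank-one updates that preserve feedback.
The nested sets there form a single chain, which is exhausted after $O(\log n)$ rounds.
Swap regret lets us replace the chain by a tree, because actions in different branches can have different comparators.
Adaptive rank-one constructions also appear in the query lower bounds for zero-sum games of~\citet{hadiji23} and~\citet{kornowski26}, and the latter projects random vectors away from earlier queries.
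Revealing one coordinate per query goes back to~\citet{nemirovski83}.

Against an adversary, \citet{dagan24} and~\citet{peng24} prove swap regret lower bounds of the form $T/\polylog T$ when there are sufficiently many actions.
Their adversaries traverse a tree, and we owe this idea to them.
Their rewards, however, are indexed by time.
In our setting, the players can return to any earlier pair of strategies, and the bound must hold for every way of reweighting what they have seen.
For correlated equilibria, \citet{hart18} prove query lower bounds with many players and queries at pure profiles, and \citet{ganor17} prove a communication lower bound for two players at inverse-polynomial accuracy.

Two tools in Section~\ref{sec:proof} adapt known arguments.
Lemma~\ref{lem:correction} lowers the weights of coordinates with large leverage, as in~\citet{cohen15}, and Lemma~\ref{lem:maximal} is the dyadic argument behind the Rademacher--Menshov inequality.

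\section{Problem Setting and Preliminaries}\label{sec:setting}
Let $[n]=\{1,\ldots,n\}$, let $\Delta_n$ be the probability simplex in $\R^n$, and let $e_i$ be the $i$-th standard basis vector.
Entries of vectors and matrices are written $x(i)$ and $A(i,j)$, and $x(S)=\sum_{i\in S}x(i)$.
A matrix is stochastic if its rows are probability vectors.
The symbol $\preceq$ denotes the positive semidefinite order, and $\log$ is the natural logarithm.

\paragraph{Setup.}
A bimatrix game is a pair $A,B\in[-1,1]^{m\times n}$, and it is zero-sum if $B=-A$.
In round $t\in[T]$, the players choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$ and receive the gain vectors $Ay_t$ and $B^\top x_t$, respectively.
Their swap regrets after $H\le T$ rounds are
\[
\Swap_H^x=\max_\Phi\sum_{t=1}^H\langle\Phi^\top x_t-x_t,Ay_t\rangle,
\qquad
\Swap_H^y=\max_\Psi\sum_{t=1}^H\langle\Psi^\top y_t-y_t,B^\top x_t\rangle,
\]
where $\Phi$ and $\Psi$ range over square stochastic matrices.
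By linearity, the maxima are attained at maps from actions to actions.
Swap regret is nonnegative and is at least the external regret.
Every fixed pair $(\Phi,\Psi)$ gives
\begin{equation}\label{eq:G}
\Swap_H^x+\Swap_H^y\ge\sum_{t=1}^H\langle x_t,Gy_t\rangle,
\qquad\text{where}\quad
G=(\Phi-I)A+B(\Psi-I)^\top.
\end{equation}

\paragraph{Swap regret and correlated equilibrium.}
A distribution $\mu$ on $[m]\times[n]$ is an \emph{$\varepsilon$-approximate correlated equilibrium} if neither player gains more than $\varepsilon$ in expectation by applying a fixed map to its own action.
Such a distribution satisfies $\E_{(a,b)\sim\mu}G(a,b)\le2\varepsilon$ for every $G$ as in~\eqref{eq:G}.
The average play $\frac1H\sum_{t\le H}x_ty_t^\top$ is such an equilibrium with $\varepsilon=\max\{\Swap_H^x,\Swap_H^y\}/H$.

\paragraph{Learning dynamics.}
Following~\citet{tsuchiya26}, a \emph{deterministic learning dynamic} is any rule that determines $(x_t,y_t)$ from $m$, $n$, $T$, and $(x_s,y_s,Ay_s,B^\top x_s)_{s<t}$.
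There is no restriction on computation or numerical precision.
The class contains all uncoupled dynamics that compute their mixed strategies deterministically.
We extend the rule arbitrarily to histories that no game produces.

\section{Main Results}\label{sec:main}
All our lower bounds come from one construction, whose parameters $K$ and $D$ control the degree and the depth of a tree.

\begin{theorem}\label{thm:main}
There is an absolute integer constant $C$ with the following property.
Let $K\ge2$, $D\ge1$, and $k\ge1$ be integers, put $\lambda=CKD$, and suppose that
\[
k\le\min\{T,\;K^D/\lambda^{17}\},
\qquad
m,n\ge\lambda^8(K+9)^D.
\]
Then every deterministic learning dynamic admits a game $A,B\in[-1,1]^{m\times n}$, which has a pure Nash equilibrium, on which
\[
\Swap_H^x+\Swap_H^y\ge\frac{\min\{H,k\}}{10^6K^6D}
\qquad\text{for all }H\in[T].
\]
\end{theorem}

Sections~\ref{sec:tree} and~\ref{sec:proof} prove the theorem, and Section~\ref{sec:finish} derives the next two corollaries.
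A logarithmic degree makes $k$ nearly linear in the number of actions.

\begin{corollary}\label{cor:linear}
There is an absolute constant $c>0$ such that, if $n_0=\min\{m,n\}\ge2$, then every deterministic learning dynamic admits a game on which
\[
\max\{\Swap_H^x,\Swap_H^y\}\ge\frac{c\min\{H,n_0\}}{\log^{58}n_0}
\qquad\text{for all }H\in[T].
\]
\end{corollary}

We have not optimized the exponent of the logarithm.
For $m=n$, Corollary~\ref{cor:linear} and Proposition~\ref{prop:upper} give
\[
\frac{c\min\{T,n\}}{\log^{58}n}
\le\inf\ \sup_{A,B}\ \max\{\Swap_T^x,\Swap_T^y\}
\le2\min\{T,n\},
\]
where the infimum is over deterministic learning dynamics.
For shorter horizons, a constant degree loses only one logarithm.

\begin{corollary}\label{cor:short}
For every $\alpha\in(0,1)$, there is $c_\alpha>0$ such that, if $2\le T\le\min\{m,n\}^\alpha$, then every deterministic learning dynamic admits a game on which
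\[
\max\{\Swap_T^x,\Swap_T^y\}\ge c_\alpha\frac{T}{\log T}.
\]
\end{corollary}

For $m=n$ and $T\le n$, the algorithms of~\citet{dagan24} and~\citet{peng24} have swap regret $O(T\log\log n/\log T)$ against any opponent.
Thus, for $m=n$, Corollary~\ref{cor:short} is tight up to a factor $O(\log\log n)$, also within the class of uncoupled dynamics.

\begin{remark}
Neither corollary holds for zero-sum games, where swap regret $O(\log^2n)$ is attainable for $m=n$ (Proposition~\ref{prop:upper}).
For external regret, in contrast, zero-sum and general-sum $n\times n$ games have the same minimax value $\Theta(\min\{T,\log n\})$~\citep{tsuchiya26,soleymani26}.
\end{remark}

\section{Construction of the Game on a Tree}\label{sec:tree}
This section constructs a payoff matrix $V$ and a swap rule $P$ on the nodes of a tree.
Neither depends on the learning dynamic.
Throughout, we set
\[
p=\frac1{16K},\qquad\beta=\frac1{100K^3}.
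\]

\paragraph{The tree.}
Start from the complete ordered $K$-ary tree of depth $D$, and call its nodes \emph{entrances}.
For an entrance $\sigma$, let $|\sigma|\in\{0,\ldots,D\}$ be its depth, and let $\ch(\sigma)$ be its set of children in this tree.
Give every entrance $\sigma$ one more child $\sigma^\dagger$, called its \emph{exit}, which is a leaf and comes after the other children.
Number all nodes $1,\ldots,N$ in preorder.
The root is $1$, its exit is $N$, and $2K^D\le N\le4K^D$.
We write $\pa(u)$ for the parent of $u$ and $I_u$ for the subtree rooted at $u$.
For an entrance $\sigma$, the set $I_\sigma$ is the interval $\{\sigma,\ldots,\sigma^\dagger\}$ and has at most $4K^{D-|\sigma|}$ elements.

\paragraph{The swap rule.}
The stochastic matrix $P\in\R^{N\times N}$ has the nonzero off-diagonal entries
\[
P(\sigma,u)=p\quad(u\in\ch(\sigma)),
\qquad
P(\sigma,\sigma^\dagger)=\tfrac12,
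\qquad
P(\sigma^\dagger,\pa(\sigma))=\beta\quad(\sigma\ne1),
\]
where $\sigma$ ranges over the entrances.
Thus the subtree of an entrance can be left only through its last node, and $N$ is absorbing.

\paragraph{Required properties of the payoff matrix.}
In Section~\ref{sec:proof}, the actions that remain at an entrance must compensate for those that move to its children.
To allow for this, let $\omega_u=1$ if $u$ is an entrance and $\omega_u=\beta$ if $u$ is an exit, and define
\[
\mathcal Z_i=\Bigl\{e_i-\sum_{u:\,\pa(u)=i}\alpha_u(e_u-e_i)\;:\;0\le\alpha_u\le\frac{\omega_u}8\Bigr\}\subseteq\R^N.
\]
If $i$ is an exit, then $\mathcal Z_i=\{e_i\}$.
Every $z\in\mathcal Z_i$ satisfies $\|z\|_1\le1+(K+\beta)/4\le K$.

\begin{lemma}\label{lem:tree}
There is a matrix $V\in\R^{N\times N}$ such that the following hold with $M=(P-I)V$.
\begin{enumerate}[label=(\alph*)]
\item $V(u,j)=V(\pa(u),j)$ whenever $u>j+1$.
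\item $|V(i,j)|\le100K^2(D+1)$ for all $i,j$.
\item $(Mz')(i)+(Mz)(j)\ge\beta/2$ for all $(i,j)\ne(N,N)$, $z\in\mathcal Z_i$, and $z'\in\mathcal Z_j$.
\end{enumerate}
\end{lemma}

Here $V(i,j)$ is the payoff of a player at node $i$ against an opponent at node $j$, and $M(i,j)$ is its gain from applying $P$.
Property (a) forces some of these gains to be negative, namely at exits that lie ahead of the opponent.
We choose the columns in order so that each such loss is covered by a gain of the opponent.
The main point is that these compensations do not grow from one level of the tree to the next.

\paragraph{Construction.}
We set $V(1,j)=0$ and specify the increments $f_j(u)=V(u,j)-V(\pa(u),j)$ for $u\ge2$.
In terms of these increments, the row $N$ of $M$ is zero and
\begin{equation}\label{eq:M}
M(\sigma,j)=p\sum_{u\in\ch(\sigma)}f_j(u)+\tfrac12f_j(\sigma^\dagger),
\qquad
M(\sigma^\dagger,j)=-\beta\bigl(f_j(\sigma)+f_j(\sigma^\dagger)\bigr),
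\end{equation}
where the second identity is for $\sigma\ne1$.

We define $f_j$ for $j=1,\ldots,N$ in this order.
Let $j^+=\min\{j+1,N\}$.
An entrance $\sigma\ne1$ is \emph{finished at $j$} if $\sigma^\dagger\le j$.
Each node $u\le j^+$ is exactly one of the following: a finished entrance, the exit of a finished entrance, or a node on the path from the root to $j^+$.
For an entrance $\sigma$, let
\[
\nu_j(\sigma)=
\begin{cases}
0&\text{if }j<\sigma,\\
1&\text{if }j\in I_\sigma,\\
1/K&\text{if }j>\sigma^\dagger.
\end{cases}
\]
For an entrance $\sigma$ finished at $j$, let
\begin{equation}\label{eq:kappa}
\kappa_j(\sigma)=
\begin{cases}
1+f_{\sigma^\dagger}(\rho)+f_{\sigma^\dagger}(\rho^\dagger)&\text{if $j=\rho^\dagger$ is an exit and $\sigma^\dagger<j<N$},\\
1&\text{otherwise},
\end{cases}
\end{equation}
which uses only earlier columns.
Starting from the deepest finished entrances, define
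\begin{equation}\label{eq:finished}
w_j(\sigma)=\kappa_j(\sigma)+2\nu_j(\sigma)+2p\sum_{u\in\ch(\sigma)}w_j(u),
\quad
f_j(\sigma)=-w_j(\sigma),
\quad
f_j(\sigma^\dagger)=w_j(\sigma)-\kappa_j(\sigma).
\end{equation}
If $u\ne1$ lies on the path to $j^+$, then the set $E(u)$ of its earlier siblings consists of finished entrances, and we define
\begin{equation}\label{eq:path}
f_j(u)=\frac1{P(\pa(u),u)}\Bigl(1+p\sum_{\tau\in E(u)}w_j(\tau)\Bigr).
\end{equation}
Finally, $f_j(u)=0$ for $u>j^+$.
Substituting these definitions into~\eqref{eq:M} gives
\begin{equation}\label{eq:values}
M(\sigma,j)=\nu_j(\sigma)\ \text{ for every entrance }\sigma,
\qquad
M(\sigma^\dagger,j)=\beta\kappa_j(\sigma)\ \text{ if $\sigma$ is finished at }j.
\end{equation}
For $\sigma>j$, the first identity holds because all children of $\sigma$ come after $j+1$.

\begin{lemma}\label{lem:increments}
All increments satisfy $|f_j(u)|\le100K^2$, and $|M(i,j)|\le0.71/K$ whenever $i$ is an exit.
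\end{lemma}

\begin{proof}
We first determine when $\kappa_j(\sigma)\ne1$.
In the first case of~\eqref{eq:kappa}, the entrance $\rho$ is not finished at $\sigma^\dagger$.
Hence each of the two increments there is zero unless its node lies on the path to $\sigma^\dagger+1$, which is the next sibling of $\sigma$.
By induction on $j$, it follows that $\kappa_j\ge1$ and that all increments in~\eqref{eq:path} are positive.
It also follows that, for $j=\rho^\dagger<N$, the excess $\kappa_j(\sigma)-1$ is nonzero only in two cases.
\begin{enumerate}[label=(\roman*)]
\item The entrance $\sigma$ is the sibling immediately before $\rho$. The excess is $f_{\rho-1}(\rho)$.
\item The entrance $\sigma$ is a proper descendant of $\rho$. The excess is $f_{\sigma^\dagger}(\rho)$, with the additional term $f_{\rho^\dagger-1}(\rho^\dagger)$ if $\sigma$ is the last element of $\ch(\rho)$.
\end{enumerate}

We next bound the increment at a node $u\ne1$ on the path to $j^+$.
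We have $P(\pa(u),u)\ge p$ and $\sum_{h\ge0}(2pK)^h=8/7$.
Unrolling~\eqref{eq:finished} in~\eqref{eq:path} and using $16K+3\cdot\frac87K\le20K$ gives
\begin{equation}\label{eq:unroll}
f_j(u)\le20K+\sum_{\tau\in E(u)}\ \sum_{\text{entrances }\sigma\in I_\tau}(2p)^{|\sigma|-|\tau|}\bigl(\kappa_j(\sigma)-1\bigr).
\end{equation}
The entrances in (i) and (ii) are descendants of $\pa(j+1)$.
Therefore the double sum vanishes, and $f_j(u)\le20K$, unless $j<N$ is an exit and $u=j+1$.

We claim by induction on $u$ that $f_{u-1}(u)\le40Kl$ if $u$ is the $l$-th child of its parent.
If $l=1$, then $u-1$ is an entrance, and the claim was just proved.
Otherwise $u-1=\rho^\dagger$, where $\rho$ is the $(l-1)$-th child.
In~\eqref{eq:unroll}, case (i) contributes at most $40K(l-1)$.
Each term $f_{\sigma^\dagger}(\rho)$ in case (ii) is at most $20K$, since $\rho\ne\sigma^\dagger+1$, and the weights of these terms sum to at most $1/7$.
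The additional term contributes at most $2p\cdot40K(K+1)\le8K$ by the induction hypothesis.
Hence
\[
f_{u-1}(u)\le20K+40K(l-1)+3K+8K\le40Kl,
\]
which proves the claim.
Since $l\le K+1$, every increment in~\eqref{eq:path} is at most $60K^2$.

If an entrance $\rho\ne1$ is not finished at $j$, then at most one of $\rho$ and $\rho^\dagger$ equals $j+1$, and so
\[
0\le f_j(\rho)+f_j(\rho^\dagger)\le20K+60K^2\le70K^2.
\]
Consequently $\kappa_j\le71K^2$ and $\kappa_j\le w_j\le\frac87(71K^2+2)\le100K^2$, which bounds the increments in~\eqref{eq:finished}.
By~\eqref{eq:M} and~\eqref{eq:values}, the entries of $M$ in the row of an exit are at most $71K^2\beta=0.71/K$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Property (a) holds by definition, and (b) follows from Lemma~\ref{lem:increments}, since the tree has depth $D+1$.
We prove (c) in three steps.

First, we show that
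\begin{equation}\label{eq:nominal}
M(i,j)+M(j,i)\ge\beta\qquad\text{for all }(i,j)\ne(N,N).
\end{equation}
Assume that $i\le j$.
If $i$ is an entrance, then $M(i,j)\ge1/K$ and $M(j,i)\ge-0.71/K$ by~\eqref{eq:values} and Lemma~\ref{lem:increments}.
If $i$ is an exit and $j$ is an entrance or $j=N$, then $M(i,j)=\beta$ and $M(j,i)=0$.
If $i<j<N$ are both exits, then~\eqref{eq:kappa} says exactly that $M(i,j)=\beta-M(j,i)$.
If $i=j<N$ is an exit, then $M(i,i)=\beta$.
This proves~\eqref{eq:nominal}.

Second, we show that, for every entrance $j$ and every $u\in\ch(j)$,
\begin{equation}\label{eq:local}
M(i,u)=M(i,j)\qquad\text{unless $i$ is a proper descendant of }j.
\end{equation}
If $i$ is an entrance, this follows from the definition of $\nu$.
If $i<j$ is an exit, both sides equal $\beta$, and if $i=N$, both are zero.
It remains to consider $i=\rho^\dagger>j^\dagger$ with $\rho\ne1$.
Since $j+1\le u+1\le j^\dagger$, both columns have zero increments after $j^\dagger$.
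So both sides vanish if $\rho>j^\dagger$.
Otherwise $\rho$ is a proper ancestor of $j$, and the two sides are $-\beta f_u(\rho)$ and $-\beta f_j(\rho)$.
These agree by~\eqref{eq:path}, because $\kappa=1$ and $\nu=1/K$ throughout the subtrees of $E(\rho)$ in both columns.

Third, let $z\in\mathcal Z_i$ and $z'\in\mathcal Z_j$.
All entries of $M$ lie in $[-1,1]$, so the terms of $z$ and $z'$ that belong to exit children change the expression in (c) by at most $\beta/4$ each.
It therefore suffices to prove the lower bound $\beta$ when these terms are absent.
If neither of $i,j$ is a proper descendant of the other, this follows from~\eqref{eq:local} and~\eqref{eq:nominal}.
By symmetry, suppose that $i$ is a proper descendant of $j$.
Then $(Mz)(j)=1$, since row $j$ of $M$ equals $1$ on $I_j$.
Moreover, $|M(i,j)|\le1/K$, and $|M(i,u)|\le1/K$ for all $u\in\ch(j)\setminus\{i\}$.
Hence
\[
(Mz')(i)\ge-\frac1K-\frac18\sum_{u\in\ch(j)}\bigl(|M(i,u)|+|M(i,j)|\bigr)\ge-\frac12-\frac38.
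\]
The sum is thus at least $1/8\ge\beta$, and (c) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We now turn $V$ into payoff matrices on which a given dynamic does not find the last node within $k$ rounds.
Every action starts at the root and moves down the tree at random.
Its final node determines its own payoffs.
A vector in $\R^N$, called its state, determines the payoffs of the opponent against it.
States evolve as martingales, and we correct their increments so that earlier feedback is unchanged.
The randomness is used only to prove that suitable matrices exist.

Throughout this section, $C$ is sufficiently large, and
\[
d=\lambda^8(K+9)^D,\qquad\delta=\lambda^{-16}.
\]
We may assume that $m=n=d$.
For larger games, fix surjections of $[m]$ and $[n]$ onto $[d]$, apply the construction to the images of the strategies, and give each action the node and the state of its image.

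\subsection{Correction matrices}
The first lemma gives matrices that enforce orthogonality to the previous strategies.
Unlike orthogonal projections in general, they have every diagonal entry close to $0$ or to $1$.

\begin{lemma}\label{lem:correction}
For sequentially given $y_1,\ldots,y_k\in\R^d$, one can choose symmetric matrices $I=\Sigma_0\succeq\Sigma_1\succeq\cdots\succeq\Sigma_k\succeq0$ and sets $\emptyset=F_0\subseteq F_1\subseteq\cdots\subseteq F_k\subseteq[d]$, with $(\Sigma_t,F_t)$ depending only on $y_1,\ldots,y_t$, such that $|F_k|\le2k\delta^{-1}\log(1/\delta)$ and
\[
\Sigma_ty_s=0\quad(s\le t),
\qquad
\Sigma_t(b,b)\le\delta\quad(b\in F_t),
\qquad
\Sigma_t(b,b)\ge1-\delta\quad(b\notin F_t).
\]
\end{lemma}

\begin{proof}
We maintain a set $F$ and a matrix $Y$ whose orthonormal columns span the vectors given so far.
Let $W$ be the diagonal matrix with entries $\delta$ on $F$ and $1$ elsewhere, and let
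\[
\Sigma=W-WY(Y^\top WY)^{-1}Y^\top W,
\qquad\text{so that}\qquad
h^\top\Sigma h=\min_{g}\,(h-Yg)^\top W(h-Yg).
\]
Then $\Sigma Y=0$ and $0\preceq\Sigma\preceq W$, and $\Sigma$ decreases when $F$ or the span of $Y$ grows.
On receiving $y_t$, append a column to $Y$ if necessary.
Then, as long as some $b\notin F$ has $\Sigma(b,b)<1-\delta$, add it to $F$ and recompute $\Sigma$.
Let $(\Sigma_t,F_t)$ be the result.

Only the bound on $|F_k|$ remains.
Consider $\det(Y^\top WY)$, which is initially $1$ and is always at least $\delta^k$.
Appending a column multiplies it by a Schur complement, which is at most $1$.
Adding $b$ to $F$ multiplies it by $1-(1-\delta)(1-\Sigma(b,b))\le e^{-\delta/2}$.
Hence $\delta^k\le e^{-\delta|F_k|/2}$.
\end{proof}

Different actions will move at different times, and hence will be corrected by different matrices $\Sigma_t$.
The next lemma shows that this costs only logarithmic factors.

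\begin{lemma}\label{lem:maximal}
If $0\preceq X_1\preceq\cdots\preceq X_L\preceq I$ are symmetric $d\times d$ matrices, then, for every $b\in[d]$,
\[
\sum_{b'=1}^d\max_{t\in[L]}X_t(b,b')^2\le(1+\log_2L)^2X_L(b,b).
\]
\end{lemma}

\begin{proof}
Let $X_0=0$ and $\ell=1+\lfloor\log_2L\rfloor$.
For $0\le s<\ell$, consider the differences $X_{r2^s}-X_{(r-1)2^s}$ with $1\le r\le L/2^s$.
Each $X_t$ is a sum of at most $\ell$ such differences.
By the Cauchy--Schwarz inequality, $\max_tX_t(b,b')^2\le\ell\sum_ZZ(b,b')^2$, where $Z$ ranges over all the differences.
Since $0\preceq Z\preceq I$, we have $\sum_{b'}Z(b,b')^2=Z^2(b,b)\le Z(b,b)$.
For each $s$, the values $Z(b,b)$ sum to at most $X_L(b,b)$, and the lemma follows.
\end{proof}

\subsection{Construction of the payoff matrices}
The construction consists of \emph{steps} $u=2,\ldots,N$, several of which may take place in one round.
Each step is carried out for both players with independent coins.
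We describe it for one player, and add a superscript $x$ or $y$ when needed.

Initially, all actions are \emph{active}, are located at the root, and have state $e_1$.
For a node $u$ with parent $\sigma$, define
\[
R_u=8+\sum_{u'>u}\omega_{u'},
\qquad
\pi_u=\frac{\omega_u}{\omega_u+R_u},
\qquad
r_u=e_\sigma-\frac1{R_u}\sum_{u'\le u}\omega_{u'}(e_{u'}-e_\sigma)\in\mathcal Z_\sigma,
\]
where both sums are over the children $u'$ of $\sigma$, including its exit.
In step $u$, let $S_u$ be the set of active actions located at $\sigma$.
Independently with probability $\pi_u$, each of them moves to $u$ and takes the state $e_u$.
The others in $S_u$ stay at $\sigma$ and take the state $r_u$.
Define $\xi_u\in\R^d$ by
\[
\xi_u(b)=\mathbf 1[b\text{ moves in step }u]-\pi_u\quad(b\in S_u),
\qquad
\xi_u(b)=0\quad(b\notin S_u).
\]
The mean $\pi_ue_u+(1-\pi_u)r_u$ equals $e_\sigma$ if $u$ is the first child, and equals $r_{u'}$ if $u'$ is the sibling immediately before $u$.
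In both cases, it is the state that the actions in $S_u$ had before the step.
Hence step $u$ changes the state of each action $b$ by $\xi_u(b)q_u$, where $q_u=e_u-r_u$.
The vector $q_u$ is supported on $[u]$ and satisfies $\|q_u\|_1\le K+1$.

Each step is performed with an \emph{index} $t\in\{0,\ldots,k\}$, specified in Algorithm~\ref{alg:construction}, and we set $v_u=\Sigma_t\xi_u$.
Let $\theta(b)$ be the final location of $b$.
Its final state and its \emph{corrected state} are
\[
z_b=e_1+\sum_{u=2}^N\xi_u(b)q_u\in\mathcal Z_{\theta(b)},
\qquad
\widetilde z_b=e_1+\sum_{u=2}^Nv_u(b)q_u.
\]
The payoff matrices are
\begin{equation}\label{eq:AB}
A(a,b)=\frac\beta{3D}\,(V\widetilde z_b^{\,y})\bigl(\theta^x(a)\bigr),
\qquad
B(a,b)=\frac\beta{3D}\,(V\widetilde z_a^{\,x})\bigl(\theta^y(b)\bigr).
\end{equation}

\begin{algorithm}[t]
\caption{Construction of the payoff matrices}\label{alg:construction}
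\KwIn{a deterministic learning dynamic and the parameters $K,D,k$}
\For{$t=1,\ldots,k$}{
  Obtain $(x_t,y_t)$ from the dynamic\;
  Apply Lemma~\ref{lem:correction} to $x_1,\ldots,x_t$ and to $y_1,\ldots,y_t$ to obtain $(\Sigma_t^x,F_t^x)$ and $(\Sigma_t^y,F_t^y)$\;
  \ForEach{action of the $x$-player in $F_t^x\setminus F_{t-1}^x$ or of the $y$-player in $F_t^y\setminus F_{t-1}^y$}{
    Deactivate this action, and perform the next step with index $t-1$\;
  }
  Perform the next step with index $t$, and denote its number by $u_t$\;
  Set $\zeta_t^y=e_1+\sum_{2\le u<u_t}\langle v_u^y,y_t\rangle q_u$ and $\zeta_t^x=e_1+\sum_{2\le u<u_t}\langle v_u^x,x_t\rangle q_u$\;
  For every node $i$, report the gain $\frac\beta{3D}(V\zeta_t^y)(i)$ for the actions of the $x$-player now at $i$, and $\frac\beta{3D}(V\zeta_t^x)(i)$ for those of the $y$-player now at $i$\;
}
Perform all remaining steps with index $k$\;
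\KwOut{the matrices $A,B$ in~\eqref{eq:AB}}
\end{algorithm}

By Lemma~\ref{lem:correction}, the $k$ rounds use at most $k(1+64\lambda^{16}\log\lambda)\le k\lambda^{17}\le N-1$ steps, so the algorithm is well defined.
We will use two properties of its schedule.
At most one action is deactivated immediately before each step, and a step $u$ with index $t$ has $S_u\cap F_t=\emptyset$.

\begin{lemma}\label{lem:consistent}
For every outcome of the coins and every $t\le k$, we have $\sum_by_t(b)\widetilde z_b^{\,y}=\zeta_t^y$ and $\zeta_t^y(N)=0$, and the gain vectors reported in round $t$ are $Ay_t$ and $B^\top x_t$.
\end{lemma}

\begin{proof}
A step $u\ge u_t$ has an index $s\ge t$, and hence $\langle v_u^y,y_t\rangle=\langle\xi_u^y,\Sigma_s^yy_t\rangle=0$.
This proves the first identity.
The vector $\zeta_t^y$ is supported on $[u_t-1]$, which proves the second.
By Lemma~\ref{lem:tree}(a), the vector $V\zeta_t^y$ takes the same value at any node $u>u_t$ as at its parent.
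After step $u_t$, an action can move only from a parent to such a node.
So the reported gain of $a$ equals $\frac\beta{3D}(V\zeta_t^y)(\theta^x(a))=(Ay_t)(a)$.
The argument for $B^\top x_t$ is symmetric.
\end{proof}

By induction on $t$, the dynamic run on the fixed pair $(A,B)$ therefore selects the same strategies in the first $k$ rounds as in Algorithm~\ref{alg:construction}.
It remains to find an outcome in which the corrections are small and every node is represented.

\begin{lemma}\label{lem:good}
With positive probability, the following hold for both players.
\begin{enumerate}[label=(\roman*)]
\item For every action $b$, $\|V(\widetilde z_b-z_b)\|_\infty\le\beta/16$ and $|\widetilde z_b(N)-z_b(N)|\le\beta/16$.
\item Every node is the final location of some action.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), fix a player and an action $b$, and let $h$ be a row of $V$ or the vector $e_N$.
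By Lemma~\ref{lem:tree}(b), $|\langle h,q_u\rangle|\le100K^2(D+1)(K+1)\le\lambda^3$.
Writing $t(u)$ for the index of step $u$, we have
\begin{equation}\label{eq:martingale}
\langle h,\widetilde z_b-z_b\rangle
=\sum_{u=2}^N\ \sum_{b'\in S_u}\langle h,q_u\rangle\,(\Sigma_{t(u)}-I)(b,b')\,\xi_u(b').
\end{equation}
The set $S_u$ and the matrix $\Sigma_{t(u)}$ are determined by the coins of earlier steps.
Given these coins, the variables $\xi_u(b')$ are independent and centered, and each lies in an interval of length $1$.

We bound the sum of the squared coefficients in~\eqref{eq:martingale} for every outcome.
Each $b'$ belongs to at most $(K+1)(D+1)\le\lambda$ of the sets $S_u$.
For the indices $t$ with $b\notin F_t$, apply Lemma~\ref{lem:maximal} to the matrices $I-\Sigma_t$, whose $(b,b)$ entries are at most $\delta$.
For the indices $t$ with $b\in F_t$, we have $b\notin S_u$, so only off-diagonal entries occur in~\eqref{eq:martingale}.
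Here we apply Lemma~\ref{lem:maximal} to the matrices $\Sigma_t$ in reverse order, whose $(b,b)$ entries are again at most $\delta$.
Since $1+\log_2(k+1)\le\lambda$, the sum of the squared coefficients is at most
\[
\lambda^6\cdot\lambda\cdot2\lambda^2\delta=2\lambda^{-7}.
\]
Applying Hoeffding's lemma conditionally in each step gives $\E\exp(s\langle h,\widetilde z_b-z_b\rangle)\le\exp(s^2\lambda^{-7}/4)$ for all $s\in\R$.
Hence~\eqref{eq:martingale} exceeds $\lambda^{-3}$ in absolute value with probability at most $2e^{-\lambda}$.
As $\lambda^{-3}\le\beta/16$, part (i) fails with probability at most $4d(N+1)e^{-\lambda}$.

For (ii), step $u$ splits $S_u$ into two \emph{groups}, the actions that move and those that stay.
We also regard $[d]$ as the initial group.
By the Chernoff bound, the following holds for both players except with probability $4Ne^{-\lambda}$: every group whose conditional expected size is at least $2\lambda^3$ has at least $1-1/\lambda$ times that size.
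Assume this event.

Define the \emph{nominal size} of a group as $d$ times the product of the probabilities $\pi_u$ or $1-\pi_u$ of the splits that lead to it.
There are at most $(K+1)(D+1)\le3KD$ such splits.
In the absence of deactivations, an action that arrives at an entrance goes to a given child $u$ with probability at least $\omega_u/(K+9)$, and stays with probability at least $8/(K+9)$.
So a group located at an entrance $\sigma$ or at its exit has nominal size at least
\[
d\beta(K+9)^{-|\sigma|-1}\ge\lambda^4K^{D-|\sigma|}.
\]
We claim that a group obtained by $s$ splits has at least $(1-1/\lambda)^{2s}$ times its nominal size.
This factor is at least $1-6KD/\lambda\ge1/2$.
Suppose that the claim holds for a group at $\sigma$ that is split again.
Until then, at most $|I_\sigma|\le4K^{D-|\sigma|}$ actions are deactivated, which is at most a fraction $8/\lambda^4\le1/\lambda$ of the group.
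Both new groups thus have conditional expected size at least $(1-1/\lambda)^{2s+1}$ times their nominal size, which is at least $\lambda^4/2\ge2\lambda^3$.
The assumed event now proves the claim for them.
In particular, both groups formed in step $\sigma^\dagger$ are nonempty.
Their final locations are $\sigma^\dagger$ and $\sigma$, which gives (ii).

Finally, $dN\le4\lambda^8(K(K+9))^D\le4\lambda^8e^{2\lambda/C}$, so the two failure probabilities sum to less than $1$ when $C$ is large.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:linear} and~\ref{cor:short}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome as in Lemma~\ref{lem:good}.
By Lemma~\ref{lem:tree}(b) and $\|z_b\|_1\le K$, we have $\|V\widetilde z_b\|_\infty\le(D+1)/\beta+1\le3D/\beta$.
Hence $A,B\in[-1,1]^{m\times n}$.

For each player and each node, choose one action with that final location as its representative.
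Let $\Phi$ send an action $a$ to the representative of a node drawn from $P(\theta^x(a),\cdot)$, and define $\Psi$ in the same way.
For $i=\theta^x(a)$ and $j=\theta^y(b)$, the matrix in~\eqref{eq:G} is
\begin{equation}\label{eq:Gentry}
G(a,b)=\frac\beta{3D}\Bigl((M\widetilde z_b^{\,y})(i)+(M\widetilde z_a^{\,x})(j)\Bigr).
\end{equation}
Let $X_*$ and $Y_*$ be the sets of actions of the two players with final location $N$.
Since row $N$ of $M$ is zero, $G$ vanishes on $X_*\times Y_*$.
By Lemma~\ref{lem:good}(i), replacing the corrected states by the final states changes each of the two terms in parentheses by at most $\beta/8$.
Lemma~\ref{lem:tree}(c) therefore gives
\begin{equation}\label{eq:pointwise}
G(a,b)\ge\frac{\beta^2}{12D}\,\mathbf 1\bigl[(a,b)\notin X_*\times Y_*\bigr]\qquad\text{for all }a,b.
\end{equation}

Next, $z_b^y(N)=1$ for $b\in Y_*$, and $z_b^y(N)\ge-\beta/8$ for all other $b$.
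For $t\le k$, Lemmas~\ref{lem:consistent} and~\ref{lem:good}(i) give $0=\sum_by_t(b)\widetilde z_b^{\,y}(N)\ge y_t(Y_*)-3\beta/16$, and hence
\begin{equation}\label{eq:hidden}
y_t(Y_*)\le1/2\qquad\text{for all }t\le k.
\end{equation}
Thus $\langle x_t,Gy_t\rangle$ is at least $\beta^2/(24D)\ge1/(10^6K^6D)$ for $t\le k$, and it is nonnegative in all later rounds.
The regret bound follows from~\eqref{eq:G}.

If $b\in Y_*$, then the second term in~\eqref{eq:Gentry} is zero, so~\eqref{eq:pointwise} shows that no action outside $X_*$ is a best response to $b$.
All rows of $A$ in $X_*$ are equal, so all actions in $X_*$ are best responses to $b$.
By symmetry, every pair in $X_*\times Y_*$ is a pure Nash equilibrium.
\end{proof}

For bounded values of the parameters, we use the following consequence of~\citet[Corollary~1]{tsuchiya26}.
If $m,n\ge2$, then every deterministic learning dynamic admits a zero-sum game in which the larger external regret is at least $1/24$ for all $H\in[T]$.

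\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By the preceding fact, we may assume that $n_0$ is large.
Let $K=\lceil\log_2n_0\rceil$, and let $D$ be the largest integer with $(CKD)^8(K+9)^D\le n_0$.
Then $1\le D\le K$, so $\lambda\le CK^2$ and $(K+9)^D\le e^9K^D$.
The maximality of $D$ gives $K^D=\Omega(n_0/K^{17})$, and hence $K^D/\lambda^{17}=\Omega(n_0/K^{51})$.
Apply Theorem~\ref{thm:main} with $k=\min\{T,\lfloor K^D/\lambda^{17}\rfloor\}$ and use $K^6D\le K^7$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
We may assume that $T$ is large in terms of $\alpha$.
Fix $K$, depending only on $\alpha$, with $\log(K+9)/\log K<1/\alpha$.
Let $D$ be the least positive integer with $K^D\ge T(CKD)^{17}$.
Then $D=O(\log T)$ and $K^D\le T\polylog T$, so
\[
\lambda^8(K+9)^D\le T^{\log(K+9)/\log K}\polylog T\le T^{1/\alpha}\le\min\{m,n\}.
\]
Theorem~\ref{thm:main} with $k=T$ gives the claim.
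\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Query complexity of approximate correlated equilibria.}
Suppose that an algorithm adaptively queries pairs $(x,y)\in\Delta_m\times\Delta_n$, receives $(Ay,B^\top x)$, and finally outputs a distribution on $[m]\times[n]$.
The output need not be a mixture of the queried pairs.
Because~\eqref{eq:pointwise} holds entrywise, our construction applies to such algorithms as well.

\begin{corollary}\label{cor:query}
For every $\alpha\in(0,1)$, there is $c'_\alpha>0$ such that the following holds when $1/\varepsilon$ and $n_0=\min\{m,n\}$ are sufficiently large in terms of $\alpha$.
A deterministic algorithm that outputs an $\varepsilon$-approximate correlated equilibrium of every game $A,B\in[-1,1]^{m\times n}$ makes, on some game, at least
\[
k=\bigl\lfloor\min\{2^{c'_\alpha/\varepsilon},\,n_0^\alpha\}\bigr\rfloor
\]
queries.
\end{corollary}

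\begin{proof}
Suppose that it always makes fewer than $k$ queries.
Consider the dynamic with $T=k$ that plays these queries and then plays the marginals of the output $\mu$.
Apply the construction with $K$ and $D$ as in the proof of Corollary~\ref{cor:short}.
By~\eqref{eq:hidden} with $t=k$, we have $\mu(X_*\times Y_*)\le1/2$.
So~\eqref{eq:pointwise} gives $\E_\mu G\ge\beta^2/(24D)\ge c''_\alpha/\log_2k$ for some $c''_\alpha>0$ that depends only on $\alpha$.
With $c'_\alpha=c''_\alpha/3$, this is at least $3\varepsilon$, which contradicts $\E_\mu G\le2\varepsilon$.
\end{proof}

For $m=n=2^{\Theta(1/\varepsilon)}$, the algorithms of~\citet{dagan24} and~\citet{peng24} use $2^{O(\log(1/\varepsilon)/\varepsilon)}$ queries.
Their exponential dependence on $1/\varepsilon$ is therefore necessary for deterministic algorithms in this query model, even with two players, and the exponent is optimal up to a logarithmic factor.

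\paragraph{Open problems.}
Our lower bounds do not cover dynamics that randomize their mixed strategies.
The construction keeps an action at its current node once the players have examined it closely, and a game fixed in advance cannot do this to a randomly sampled action.
It also remains open which logarithmic factors are necessary in Corollary~\ref{cor:linear}, and what the minimax swap regret is when $m$ is much larger than $n$.

\appendix

\section{Upper Bounds for Square Games}\label{app:upper}
We record the two upper bounds used for comparison in Section~\ref{sec:main}.
Both rely on the players sharing their feedback.
Reading the game column by column, and doing so through small mixtures, are devices that~\citet{tsuchiya26} uses for external regret.

\begin{proposition}\label{prop:upper}
Let $m=n\ge2$.
There is a deterministic learning dynamic whose swap regrets are at most $2\min\{H,n\}$ in every bimatrix game, and there is one whose swap regrets are $O(\log^2n)$ in every zero-sum game, in both cases for all $H\in[T]$.
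\end{proposition}

\begin{proof}
The swap regret of a player is at most the sum over rounds of what it would gain by a best response.
For the first claim, play $(e_t,e_t)$ in rounds $t\le n$.
This reveals $A$ and $B$ at a cost of at most $2$ per round.
Afterwards, play a Nash equilibrium selected by a fixed rule.

In a zero-sum game, the gain from a best response at $(x,y)$ is at most the duality gap $\max_a(Ay)(a)-\min_b(A^\top x)(b)$, which is convex in $(x,y)$ and at most $2$.
The average of the first $s$ iterates of optimistic Hedge has duality gap $O(\log n/s)$ for every $s$~\citep{rakhlin13,syrgkanis15}.
The players simulate these iterates as follows.
In round $1$, they play the first iterate.
In round $t=2,\ldots,n$, they put weight $1-1/n$ on the average of the first $t-1$ iterates and weight $1/n$ on the $t$-th iterate, whose feedback they then recover by linearity.
In round $n+j$ for $j\in[n]$, they put weight $1-1/n$ on the average of all $n$ iterates and weight $1/n$ on $(e_j,e_j)$.
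They now know $A$ and play a Nash equilibrium in all later rounds.
The duality gaps sum to $O(1+\log n+\sum_{s\le n}\log n/s)=O(\log^2n)$.
\end{proof}

\end{document}
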